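# Learning Rates from the First Moment in Smooth Convex Optimization: A Worst-Case Reduction to Heavy Ball and an $\tilde\Omega(T^{-3/2})$ Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rapidly adapting moment estimation (RAME) replaces the linear step of the heavy-ball (HB) method by a nonlinear function of the most recent first moment. We ask whether such a function can improve on HB in the worst case. Our criterion is the last-iterate error on convex functions that are smooth in the Euclidean norm, as the dimension tends to infinity.

We consider deterministic methods with predetermined nonnegative momentum coefficients and a possibly different map at every iteration. Each map must have nonnegative inner product with the moment and be locally bounded, uniformly in the dimension. It may be any coordinatewise Borel map, a subgradient of a norm, or an equicontinuous map.

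We prove that every such method is matched by linear HB with the same momentum coefficients and predetermined scalar learning rates, with no loss even in the constant. We then prove that linear HB has error $\Omega(T^{-3/2}\log^{-11/2}T)$ after $T$ iterations under every nonnegative schedule. Hence no method in the class attains Nesterov's $O(T^{-2})$ rate, which a linear function of the two most recent first moments does attain.

## I. Introduction

Momentum is one of the oldest ways of using past gradients. Polyak's HB method [2] accumulates them in a first moment $m_t$ and moves along it:

$$m_t=\beta_tm_{t-1}+\alpha_t\nabla f(x_{t-1}),\qquad x_t=x_{t-1}-\eta_tm_t. \tag{1}$$

Nesterov's accelerated gradient (NAG) [3] adds a separate gradient step and attains the optimal rate $O(T^{-2})$ on smooth convex functions. Adam [4] instead rescales the coordinates of $m_t$ by means of a second moment.

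Zhang, Niwa and Kleijn [1] proposed a third route, which is to move along a *nonlinear* function of $m_t$ and store nothing else. Their method RAME uses $m_t/(|m_t|^q+\xi)$. Signum [5], normalized momentum [6], Muon without look-ahead [7] and PowerStep [8] have the same structure, and Hamiltonian descent [9] is closely related. The question behind [1] is whether the freedom to choose the nonlinearity makes HB more effective.

The known limits on HB mainly concern the linear update. Goujaud, Taylor and Dieuleveut [10] ruled out acceleration with constant parameters on strongly convex functions. Ma and Zhang [11] ruled out the $O(T^{-2})$ rate for predetermined schedules. Schedules do help to some extent, since silver learning rates give $O(T^{-\log_2(1+\sqrt2)})$ without any momentum [12]. For particular nonlinear maps there are nonsmooth counterexamples [13]. These results leave open that a well-chosen nonlinearity, reacting to the observed moment, does better than every schedule.

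This paper excludes that possibility for the admissible maps of Definition 1, on high-dimensional smooth convex problems.

* **Theorem 1** shows that the best worst-case error over admissible maps *equals* the best worst-case error of linear HB. On a random subspace, an admissible map acts as a scalar learning rate that depends on $\|m_t\|$. A fixed-point argument then finds a schedule together with a hard function on which the nonlinear method reproduces that very schedule.
* **Theorem 2** gives an $\tilde\Omega(T^{-3/2})$ lower bound for linear HB with arbitrary nonnegative parameters.

As we recall it, the bound in [11] has exponent $(1+\sqrt5)/2$ and requires the coefficient of the previous step to lie in $[0,1)$. In (1) this coefficient is $\beta_t\eta_t/\eta_{t-1}$, which a nonlinear map can make arbitrarily large. Theorem 2 removes that restriction and lowers the exponent.

Several ingredients come from earlier work. Describing worst cases by Gram matrices is the performance estimation method [14], [15]. Drori and Taylor [16] used its dual to replace subspace searches by fixed steps, which is the closest precedent we know for Theorem 1. Hiding a hard function in a subspace goes back to [17], and Gaussian linearization to [18]. The averaging form of HB appears in [19]. Chains of one-sided Huber functions triggered by selected long steps come from lower bounds for gradient descent [20], [21], which we cite from memory. No proof below depends on [11], [20] or [21].

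Section II fixes the problem and Section III defines the class of methods. Section IV reformulates the updates. Section V states the main results and Section VI concludes. The two main proofs are in the appendices.

## II. Notations and Problem Definition

The norm $\|\cdot\|$ is Euclidean, and a function is $L$-smooth if its gradient is $L$-Lipschitz. Let $\mathcal F_d$ be the set of 1-smooth convex functions on $\mathbb R^d$ having a minimizer $x_*$ with $\|x_*\|\le1$. For smoothness $L$ and initial distance $R$, all error bounds are multiplied by $LR^2$.

Dividing $m_t$ by $\alpha_t>0$ removes $\alpha_t$ from (1) and replaces $\beta_t$ by $\beta_t\alpha_{t-1}/\alpha_t$. We therefore allow every $\beta_t\ge0$.

> **Algorithm 1: first-moment method**
>
> **Input:** coefficients $\beta_t\ge0$ and maps $h_t:\mathbb R^d\to\mathbb R^d$
>
> **Init.:** $x_0=0$, $m_0=0$
>
> **For** $t=1,\dots,T$: $\quad m_t=\beta_tm_{t-1}+\nabla f(x_{t-1}),\quad x_t=x_{t-1}-h_t(m_t)$
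>
> **Output:** $x_T$

All inputs may depend on $T$. The maps may also depend on $d$, while $\beta=(\beta_t)$ does not. The worst-case error is

$$W_d(\beta,h)=\sup_{f\in\mathcal F_d}\,[f(x_T)-f(x_*)].$$

For the linear maps $h_t(m)=\eta_tm$, let $W(\beta,\eta)=\sup_dW_d(\beta,h)$, and define

$$V(\beta)=\inf_{\eta\in[0,\infty)^T}W(\beta,\eta).$$

We use two published theorems.

*Interpolation* [15]. Finitely many triples $(x_i,g_i,F_i)$ are the points, gradients and values of an $L$-smooth convex function if and only if

$$F_i-F_j-\langle g_j,x_i-x_j\rangle\ge\tfrac1{2L}\|g_i-g_j\|^2\quad\text{for all }i,j. \tag{2}$$

*Kakutani's theorem* [22]. A set-valued map from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point if it has nonempty convex values and a closed graph.

## III. Functions of the First Moment

### A. Admissible maps

**Definition 1.** A family of Borel maps $h^d:\mathbb R^d\to\mathbb R^d$, given for infinitely many $d$, is *admissible* if the following hold.

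1. $\langle h^d(m),m\rangle\ge0$ for all $m$.
2. $\sup_d\sup_{\|m\|\le r}\|h^d(m)\|<\infty$ for every $r$.
3. The family is of one of three types:
   * **(a)** $h^d(m)=(h^d_1(m_1),\dots,h^d_d(m_d))$ for arbitrary scalar Borel functions $h_i^d$;
   * **(b)** $h^d(m)\in\partial K_d(m)$ for a seminorm $K_d$;
   * **(c)** on each annulus $0<r\le\|m\|\le r'$, the maps have a modulus of continuity independent of $d$.

A method is admissible if the family used at each iteration is admissible.

### B. Revisiting RAME

RAME is of type (a), with

$$h_t(m)=\frac{\eta_t\alpha_tm}{|\alpha_tm|^q+\xi}$$

applied coordinatewise. For fixed parameters and $\xi>0$, condition 2 is automatic. For $\xi=0$ it amounts to $\eta_t\alpha_t^{1-q}=O(d^{-q/2})$, the scaling that keeps the steps bounded as $d$ grows.

Subject to condition 2, type (a) covers every Borel rule that computes a nonnegative learning rate for a coordinate from its first moment. Neither monotonicity nor continuity is required. Type (b) covers sign, normalized and orthogonalized momentum, and type (c) covers clipping.

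**Remark 1.** Algorithm 1 has no weight decay, no second moment and no separate access to the current gradient. NAG, Lion and Adam are therefore outside the class.

## IV. Other Perspectives on the Update Expressions

### A. HB in terms of Gram matrices

Put $g_i=\nabla f(x_i)$ and $F_i=f(x_i)-f(x_*)$, with $g_*=0$ and $F_*=0$. Let $G$ be the Gram matrix of $(x_*,g_0,\dots,g_T)$.

For linear HB, each $x_i$ is a fixed linear combination of gradients. Hence $\|x_*\|^2\le1$ and the inequalities (2) with $L=1$ are linear constraints on $(G,F)$. Let $\mathcal D(\beta,\eta)$ be the set of their solutions with $G\succeq0$.

Define also $N_0=0$, $N_t=\beta_tN_{t-1}+1$ and

$$S=\sum_t\eta_tN_t\ge\sum_t\eta_t.$$

This is the distance HB travels under a constant unit gradient.

**Proposition 1.** The sets $\mathcal D(\beta,\eta)$ are convex and compact, and $W(\beta,\eta)=\max_{\mathcal D(\beta,\eta)}F_T$. The function $W$ is continuous, and

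$$W(\beta,\eta)\ge\frac{S^2}{8(T+1)^8}. \tag{3}$$

In particular, the infimum defining $V(\beta)$ is attained.

*Proof.* Factoring $G$ and applying (2) realizes each element of $\mathcal D$ by a function in $\mathcal F_{T+2}$. Conversely, every run gives an element of $\mathcal D$.

The inequalities $\|g_i\|\le\|x_i\|+1$ and $0\le F_i\le(\|x_i\|+1)^2/2$ bound the data inductively, uniformly for bounded $(\beta,\eta)$. The graph of $\mathcal D$ is closed. Thus the maximum exists and is upper semicontinuous. It is also lower semicontinuous, being a supremum over $f$ of continuous functions of $(\beta,\eta)$.

For $f(x)=\lambda(x-1)^2/2$ with $0\le\lambda\le1$, the error is $\lambda\rho(\lambda)^2/2$. Here $\rho$ is a polynomial of degree at most $T$ with $\rho'(0)=-S$. Markov's inequality states that $\max|P'|\le2n^2\max|P|$ on $[0,1]$ for polynomials of degree at most $n$. Applying it twice to $\lambda\rho(\lambda)$ gives

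$$2S\le4(T+1)^4\max_{[0,1]}|\lambda\rho(\lambda)|.$$

Since $\lambda\rho^2\ge(\lambda\rho)^2$, this proves (3). ∎

### B. Radial maps as fixed points

**Proposition 2.** Let $v_t:(0,\infty)\to[0,\infty)$ be continuous and bounded on bounded sets. Set $h_t(m)=v_t(\|m\|)m/\|m\|$ and $h_t(0)=0$. Then Algorithm 1 has error at least $V(\beta)$ on some $f\in\mathcal F_{T+2}$.

*Proof.* Define

$$\Phi(\eta)=\Big\{(G,F)\in\mathcal D(\beta,\eta):\ F_T\ge\max\Big(V(\beta),\frac{S^2}{8(T+1)^8}\Big)\Big\}.$$

By Proposition 1, $\Phi$ has nonempty convex values. Its graph is closed.

Because $\beta$ is fixed, $s_t=\|m_t\|$ is a continuous function of $G$. For $0<\epsilon\le1$ and $B>0$, put

$$s_t^\epsilon=\max(s_t,\epsilon),\qquad \eta_t(G)=\min\big(B,\ v_t(s_t^\epsilon)/s_t^\epsilon\big).$$

Choose a compact convex set of pairs $(G,F)$, with $G\succeq0$, that contains $\Phi(\eta)$ for all $\eta\in[0,B]^T$. By Kakutani's theorem, some $(G,F)$ belongs to $\Phi(\eta(G))$.

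At this fixed point,

$$\|x_t-x_{t-1}\|\le v_t(s_t^\epsilon),\qquad s_t\le\beta_ts_{t-1}+\|x_{t-1}\|+1.$$

By induction, the data are bounded independently of $\epsilon$ and $B$. The definition of $\Phi$ then bounds $S$, and hence every $\eta_t$, by a constant independent of $\epsilon$ and $B$. Fix $B$ larger than this constant, so that the cap is inactive.

Let $\epsilon\to0$ along a subsequence on which $(G,F,\eta)$ converges. The limit satisfies $(G,F)\in\Phi(\eta)$. For each $t$, either $m_t=0$ or $\eta_t=v_t(s_t)/s_t$. In both cases $\eta_tm_t=h_t(m_t)$. The radial method therefore follows the HB trajectory on a function realizing $(G,F)$. ∎

**Remark 2.** The conclusion also holds for nonnegative scalar learning rates that are continuous functions of all past gradient inner products and function values. AdaGrad-Norm with a positive offset is an example. Use the rule, capped at $B$, in place of $\eta_t(G)$. Induction on $t$ bounds both the data and the rule independently of $B$, so the cap is again inactive for large $B$.

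### C. HB as an averaging system

**Proposition 3.** Suppose all $\beta_t,\eta_t>0$. There are times $0<p_1<\dots<p_T$ and weights $w_t>0$, independent of $f$ and with $\sum_tw_t=S$, for which the following holds. Let $z(p)$ be the right-continuous step function defined by

$$z(0)=x_0,\qquad x(p)=\frac1p\int_0^pz(p')\,dp',\qquad z(p_t)=z(p_t^-)-w_t\nabla f(x(p_t)). \tag{4}$$

Then the HB iterates satisfy $x_{t-1}=x(p_t)$ and $x_T=z(p_T)$.

*Proof.* Put

$$\pi_t=\beta_1\cdots\beta_t,\qquad B_t=\sum_{s=t}^T\eta_s\pi_s,\qquad p_t=1/B_t,\qquad w_t=B_t/\pi_t.$$

Let $z_0=x_0$ and

$$z_t=x_t-B_{t+1}m_t/\pi_t=x_{t-1}-B_tm_t/\pi_t.$$

Then $z_t-z_{t-1}=-w_t\nabla f(x_{t-1})$ and $z_T=x_T$. For $t<T$,

$$p_{t+1}x_t=p_tx_{t-1}+(p_{t+1}-p_t)z_t,$$

which gives (4). Taking a constant gradient shows that $\sum_tw_t=S$. ∎

## V. Worst-Case Analysis

The first theorem removes the nonlinearity.

**Theorem 1.** For every $T$, every $\beta\in[0,\infty)^T$ and every admissible method,

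$$\liminf_{d\to\infty}W_d(\beta,h)\ \ge\ \min_{\eta\in[0,\infty)^T}W(\beta,\eta).$$

Equality holds for the best linear maps.

*Proof.* See Appendix A. ∎

The second theorem bounds what the linear schedules can achieve.

**Theorem 2.** There is an absolute constant $c>0$ such that, for every $T\ge1$ and all $\beta,\eta\in[0,\infty)^T$, some $f\in\mathcal F_{T+2}$ gives linear HB the error

$$f(x_T)-f(x_*)\ \ge\ \frac{c}{T^{3/2}\log^{11/2}(T+1)}. \tag{5}$$

*Proof.* See Appendix B. ∎

**Corollary 1.** For every $T$ and every admissible method, in all sufficiently large dimensions $d$, some $f\in\mathcal F_d$ satisfies (5) with $c/2$ in place of $c$.

This applies to RAME for every $q\in[0,1)$ and $\xi\ge0$, under every schedule satisfying the conditions of Sections II and III.

In comparison, NAG can be written as

$$x_t=x_{t-1}-(1+\beta_{t+1})m_t+\beta_tm_{t-1},$$

with $\beta_{T+1}=0$ in the final step. Access to $m_{t-1}$ as well as $m_t$ thus improves the worst-case error by a factor $\tilde\Omega(\sqrt T)$. No admissible function of $m_t$ alone can substitute for it.

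## VI. Conclusions

On high-dimensional smooth convex problems, admissible nonlinear functions of the most recent first moment have exactly the same optimal worst-case error as linear ones. That error is polynomially larger than the error of NAG under every predetermined nonnegative schedule.

This does not contradict the experiments in [1]. It shows that an explanation of them must use something outside our model, such as alignment of the problem with the coordinates, gradient noise or the cost of tuning.

Two quantitative questions remain open. Theorem 1 gives no explicit bound on the required dimension. The optimal exponent lies between $\log_2(1+\sqrt2)\approx1.27$, by [12], and $3/2$. By Theorem 1, it suffices to determine it for linear HB.

## Appendix A: Proof of Theorem 1

We first show that an admissible map has a deterministic radial component on Gaussian inputs.

**Lemma 1.** Let $(h^d)$ be admissible and $U\sim N(0,I_d/d)$. Every sequence of dimensions tending to infinity has a subsequence along which, for each $s>0$,

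$$\langle h^d(sU),U\rangle\to v(s)\quad\text{in probability}.$$

The function $v$ is continuous, nonnegative and bounded on bounded sets.

*Proof.* It suffices to find deterministic functions $v_d$, locally uniformly bounded and locally equicontinuous on $(0,\infty)$, such that $\langle h^d(sU),U\rangle-v_d(s)\to0$ in probability. The Arzelà–Ascoli theorem then gives a continuous limit. Conditions 1 and 2 give its other properties.

*Type (a).* Let $B$ bound $\|h^d\|$ on the unit ball, and let $\tilde h_i=h_i^d\mathbf 1_{[-1,1]}$. This truncation changes $h^d(sU)$ with probability tending to zero.

For $d^{-1/2}\le r\le1$, split the coordinates into at most $3dr^2$ groups of size at most $r^{-2}$. A vector supported on one group, with entries in $[-r,r]$, lies in the unit ball. Hence

$$\sum_i\sup_{|u|\le r}\tilde h_i(u)^2\le3B^2dr^2.$$

Because of the truncation, this also holds for $r>1$.

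Let $\zeta\sim N(0,1)$. Using $r=j/\sqrt d$ on the event $j-1\le s|\zeta|<j$ gives

$$\sum_i\mathbb E\big[\tilde h_i(s\zeta/\sqrt d)^2(1+\zeta^2)\big]\le3B^2\,\mathbb E\big[(1+s|\zeta|)^2(1+\zeta^2)\big]. \tag{6}$$

Thus the independent sum $\sum_i\tilde h_i(sU_i)U_i$ has variance $O(1/d)$. Let $v_d(s)$ be its mean. Differentiating the Gaussian density yields

$$sv_d'(s)=d^{-1/2}\sum_i\mathbb E\big[\tilde h_i(s\zeta/\sqrt d)(\zeta^3-2\zeta)\big].$$

By (6) and Cauchy–Schwarz, $v_d$ and $v_d'$ are locally bounded, uniformly in $d$.

*Type (b).* The inner product equals $K_d(U)$. By condition 2, $K_d$ is $B$-Lipschitz with $B$ independent of $d$. The Gaussian Poincaré inequality bounds its variance by $B^2/d$. Take the constant function $v_d=\mathbb EK_d(U)\le B$.

*Type (c).* Since $\|U\|\to1$ in probability, we may replace $U$ by $U/\|U\|$. By concentration on the sphere [23], functions with a common modulus of continuity differ from their medians by $o(1)$ in probability. Take $v_d(s)$ to be the median. It inherits the bound and the modulus of continuity in $s$. ∎

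We now prove the theorem. Take dimensions along which the lower limit is attained. Pass to a subsequence on which Lemma 1 holds for all $T$ maps, with limits $v_t$.

Fix $\kappa\in(0,1)$ and put $k=T+2$. By Proposition 2 and rescaling, there is a $\kappa$-smooth convex function on $\mathbb R^k$, with $\|x_*\|\le\kappa$, on which the radial method defined by $(v_t)$ has error $F_T\ge\kappa^3V(\beta)$. Denote its data by $x_i,g_i,F_i,m_t$. These do not depend on $d$.

Let $Z$ be a $d\times k$ matrix with independent $N(0,1/d)$ entries, and define

$$X_0=0,\qquad X_t=X_{t-1}-h_t^d(Zm_t),\qquad y_t=Z^\top X_t.$$

We claim that $y_t\to x_t$ in probability. If $m_t\ne0$, the component of $Z^\top h_t^d(Zm_t)$ along $m_t$ tends to $v_t(\|m_t\|)$ by Lemma 1.

For a unit vector $u\perp m_t$, the vector $Zu$ is independent of $Zm_t$. The component along $u$ is therefore conditionally centered Gaussian, with variance $\|h_t^d(Zm_t)\|^2/d$. This tends to zero in probability by condition 2. When $m_t=0$, the same argument applies to every $u$. The claim follows.

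Put $y_*=x_*$ and $\tilde F_i=F_i+\langle g_i,y_i-x_i\rangle$. Then

$$\tilde F_i-\tilde F_j-\langle g_j,y_i-y_j\rangle\ge\frac{\|g_i-g_j\|^2}{2\kappa}+\langle g_i-g_j,y_i-x_i\rangle.$$

If $g_i=g_j$, the right side is zero. For each of the finitely many other pairs, it exceeds $\|g_i-g_j\|^2/(2\sqrt\kappa)$ with probability tending to one. On this event, (2) gives a $\sqrt\kappa$-smooth convex function $\tilde f$ with

$$\nabla\tilde f(y_i)=g_i,\qquad\tilde f(y_i)=\tilde F_i.$$

Define $f(X)=\tilde f(Z^\top X)$. It has the minimizer $Z(Z^\top Z)^{-1}x_*$ and minimum zero. Since $Z^\top Z\to I$ in probability, $f\in\mathcal F_d$ with probability tending to one.

Moreover, $\nabla f(X_i)=Zg_i$ holds *exactly*. By induction, Algorithm 1 on $f$ produces the moments $Zm_t$ and the iterates $X_t$, even if its maps are discontinuous. Its error $\tilde F_T$ tends to $F_T$ in probability. Hence $\liminf_dW_d\ge\kappa^3V(\beta)$, and we let $\kappa\to1$.

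Finally, nonnegative linear maps are admissible and satisfy $W_d=W$ for $d\ge T+2$. This gives the equality. ∎

## Appendix B: Proof of Theorem 2

By Proposition 1, it suffices to bound $W$ when all parameters are positive. By (3), we may also assume $S\le(T+1)^4$.

We construct a 4-smooth convex function $f$ and run HB on $f/4$. This is the system (4) for $f$ with weights $w_t/4$. Let $\nu$ be the measure with an atom of mass $w_t/4$ at each $p_t$. We translate coordinates so that the minimizer is the origin and the starting point is $e_1$. Superscripts denote coordinates.

### A. Passing momentum along a chain

Let $\phi_\sigma(u)=\int_0^u\min(\sigma,\max(u',0))\,du'$. A *chain* is a function

$$\sum_{j=1}^{k-1}\phi_{\sigma_j}(x^j-x^{j+1}-r_j),\qquad r_j\ge0,$$

on $\mathbb R^k$. Its last partial derivative is nonpositive. Along its trajectory, $z^k$ and $x^k$ are therefore nonnegative and nondecreasing.

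For $a>0$, call $(a,D)$ *reachable* if some chain has $z^k(a)-x^k(a)\ge D$, and put $r=x^k(a)$. We also declare $(0,1)$ reachable, with $k=1$, the empty sum and $r=0$.

For $0\le a<b$ and $p\in[a,b]$, define

$$I(a,b)=\int_{(a,b]}(b-p')\,d\nu(p'),$$

$$y(p)=\frac{2I(a,b)+b}{b-a}(p-a)-2I(a,p),\qquad\theta(p)=\min(1,y(p)/b).$$

The function $y$ satisfies $y''=-2\nu$ on $(a,b)$, with $y(a)=0$ and $y(b)=b$. Write $u=(p-a)/(b-a)$. The Green function of the interval satisfies

$$(b-a)\min(u,u')(1-\max(u,u'))\ge(b-a)\,u(1-u)\,u'(1-u').$$

Consequently,

$$y(p)\ge bu+2u(1-u)H,\qquad H=\frac1{b-a}\int_{(a,b]}(p'-a)(b-p')\,d\nu(p').$$

In particular,

$$\theta(p)\ge u,\qquad\text{and}\qquad\theta(p)=1\ \text{ if }\ 2uH\ge b. \tag{7}$$

**Lemma 2.** Suppose $(a,D)$ is reachable with $D>0$, and let $b>a$.

1. If $a>0$, then $(b,Da/b)$ is reachable.
2. The pair $(b,\gamma(a,b)D)$ is reachable, where
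$$\gamma(a,b)=\frac{b-a}{2I(a,b)+b}\int_{(a,b]}\theta(p)\frac pb\,d\nu(p).$$
3. Some 4-smooth convex function with minimum $f(0)=0$ satisfies
$$f(x_T)\ge\frac{D^2}{4(1+\nu(a,\infty))}.$$

*Proof.* By (4), $p(z^k-x^k)$ is constant between atoms. At $p_t$ it increases by $p_t$ times the jump of $z^k$. This proves part 1.

For part 2, add a coordinate and the term $\phi_\sigma(\chi)$, where

$$\chi=x^k-x^{k+1}-r,\qquad\sigma=\frac{D(b-a)}{2I(a,b)+b}.$$

The new term has zero gradient at all atoms up to time $a$, so the earlier trajectory is unchanged. Afterwards the old terms can only increase $z^k$, and the new term has slope at most $\sigma$. Thus

$$(p\chi)'=z^k-z^{k+1}-r\ge D-2\sigma\,\nu(a,p].$$

Since $p\chi$ vanishes at $a$, integration gives $p\chi(p)\ge\sigma y(p)$ on $(a,b]$. Hence $\phi_\sigma'(\chi(p))\ge\sigma\theta(p)$. Summing the jumps of $p(z^{k+1}-x^{k+1})$ proves part 2.

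For part 3, put $s=\nu(a,\infty)$ and add $\phi_\sigma(x^k-r)$ with $\sigma=D/(2s+2)$. Again the earlier trajectory is unchanged. At the end,

$$z^k-r\ge D-\sigma s=D/2+\sigma,$$

so the new term is at least $\sigma D/2$. The function is 4-smooth because $\sum_j(u^j-u^{j+1})^2+(u^k)^2\le4\|u\|^2$. ∎

We call the factor by which $D$ changes a *gain*. For $a>0$,

$$\gamma(a,b)\ge\frac ab\,\Gamma(a,b),\qquad\Gamma(a,b)=\frac{(b-a)\int_{(a,b]}\theta\,d\nu}{2I(a,b)+b}. \tag{8}$$

Both $\gamma$ and $\Gamma$ are unchanged when all times are multiplied by the same constant.

### B. A heavy interval with few atoms gives a large gain

Fix

$$\omega=10^{-4},\qquad\Lambda=\lceil4\log_2(T+1)\rceil+2.$$

Below, $C,C_0,C_1,C_2$ denote absolute constants.

**Lemma 3.** Let $1<1+\delta<c_1\le2$, and suppose $(1,c_1]$ contains at most $n$ atoms, with $n\ge1$. If

$$\ell:=\nu(1+\delta,c_1]\ge C_0\Lambda^{5/2}\delta^{-3}n^{3/2},$$

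then $(1,c_1]$ contains disjoint intervals $(a_j,b_j]$ with $\prod_j\Gamma(a_j,b_j)>1/\omega$.

*Proof.* Suppose every such product is at most $1/\omega$. We slide a short window across the interval and obtain incompatible bounds on the variation of $\log H$.

*Step 1: mass cannot increase abruptly.* For $1\le a<b\le c_1$, (7) gives

$$\int_{(a,b]}(p-a)\,d\nu\le\frac{2I(a,b)+2}{\omega}.$$

With $K=1+2/\omega$, it follows that

$$(b-a)\,\nu(a,b]\le K\,(I(a,b)+1). \tag{9}$$

Since $\partial_bI=\nu(a,b]$, the ratio $(I(a,b)+1)/(b-a)^K$ is nonincreasing in $b$.

Let $\tau\le\delta/2$ be a window length, to be chosen in Step 3. For the window $(a,a+\tau]$, write $H(a)$ for the quantity in (7), and set

$$M(a)=\nu(a,a+\tau],\qquad e(a)=\int_{(a,a+\tau]}(2(p-a)-\tau)\,d\nu=\tau M-2I.$$

The function $H$ is continuous and piecewise quadratic, with $H'=e/\tau$. It satisfies

$$H(a)\ge\tfrac3{16}\tau\,\nu(a+\tau/4,a+\tau/2].$$

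Apply (9) and the monotonicity above with left endpoint $a+\tau/4$, comparing the right endpoints $a+\tau/2$ and $a+\tau$. This gives, with $C_1\ge1$,

$$\tau\,\nu(a+\tau/4,a+\tau]\le C_1(H(a)+1). \tag{10}$$

If $e(a)>0$, the first quarter of the window has at most twice the mass of the rest. Therefore

$$\tau M\le6C_1H\quad\text{whenever }e>0\text{ and }H\ge1. \tag{11}$$

Working leftwards from $c_1$, cover $(1+\delta,c_1]$ by at most $2/\tau$ intervals of the form in (10). One of them yields $a_*\in[1+\delta/2,c_1-\tau]$ with

$$H(a_*)+1\ge\frac{\ell\tau^2}{2C_1}. \tag{12}$$

*Step 2: the positive variation is bounded.* Let $Q=\Lambda/\tau$, and let $J\subset[1,a_*]$ be any interval on which $H\ge Q$. Put $N(a)=\nu(a,a+\tau/Q]$. By (7) and (8), for $a\in J$,

$$\Gamma(a,a+\tau)\ge\frac{\tau(M-N)}{\tau M-e+2}.$$

Using $\log\Gamma\ge1-1/\Gamma$ when $e>2+\tau N$, we obtain in all cases

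$$e\le\tau M\log_+\Gamma+2+\tau N.$$

Together with (11), this gives

$$\big((\log H)'\big)_+\le\frac{6C_1}{\tau}\log_+\Gamma+\frac2{\tau Q}+\frac{7C_1}{\tau}\,\frac{N}{M+1}. \tag{13}$$

Windows whose left endpoints differ by multiples of $\tau$ are disjoint. Our supposition therefore implies $\int_J\log_+\Gamma\,da\le\tau\log(1/\omega)$. The second term of (13) integrates to at most 2.

For the third term, cover $J$ by at most $3/\tau$ intervals $[a',a'+\tau/2]$. On each one, the nonincreasing function $E(a)=1+\nu(a,a'+\tau]$ satisfies

$$\frac{N(a)}{M(a)+1}\le\log E(a)-\log E(a+\tau/Q).$$

Since $0\le\log E\le\Lambda$, the integral of the right side telescopes to at most $\Lambda\tau/Q=\tau^2$. The third term thus integrates to at most $21C_1$.

Hence the positive variation of $\log H$ on $J$ is at most an absolute constant $C_2$, whatever the value of $\tau$.

*Step 3: discreteness forces a large variation.* Choose

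$$\tau=\frac{\delta}{\sqrt{12(C_2+1)n\Lambda}}.$$

For sufficiently large $C_0$, (12) gives $H(a_*)>e^{C_2}Q$. By Step 2 and continuity, $H$ cannot equal $Q$ to the left of $a_*$. So $H>Q$ throughout $[1,a_*]$, and

$$\int_1^{a_*}|(\log H)'|\,da\le2C_2+\log H(1)\le2C_2+\Lambda. \tag{14}$$

Let $\bar p(a)$ be the center of mass of the window. Since $H\le\tau M/4$,

$$|(\log H)'(a)|\ge\frac8{\tau^2}\,\big|\bar p(a)-a-\tau/2\big|.$$

The function $\bar p$ changes only when an atom enters or leaves the window. It is therefore constant on at most $3n$ pieces, whose total length is at least $\delta/2$. On a piece of length $l$, the absolute value on the right integrates to at least $l^2/4$. Cauchy–Schwarz now gives

$$\int_1^{a_*}|(\log H)'|\,da\ge\frac{\delta^2}{6n\tau^2}=2(C_2+1)\Lambda,$$

which contradicts (14). ∎

### C. Partition into cells

Let $\delta=\omega/(2\Lambda)$, and let $\mu_j$ be the mass of $((1+\delta)^j,(1+\delta)^{j+1}]$. Call $j\in\mathbb Z$ *good* if $\mu_j\le2\mu_{j+1}+1$. Any $\Lambda-1$ consecutive indices include a good one, since otherwise the first mass would exceed $2^{\Lambda-2}\ge S$.

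Cut the time axis at good indices whose successive differences lie between 2 and $\Lambda$. Each resulting cell $(c,b]$ has $b\le(1+\omega)c$. If its mass is $\ell$, then at least $(\ell-1)/3$ of that mass lies beyond $(1+\delta)c$.

Let $\ell_i$ and $n_i$ be the mass and the number of atoms of the $i$th nonempty cell, so that $\sum_in_i=T$. Call the cell *usable* if

$$\ell_i\ge An_i^{3/2},\qquad A=C\Lambda^{11/2}.$$

Choose $C$ so that $A\ge1/\omega$ and Lemma 3 applies to every usable cell after dividing times by $c$.

**Lemma 4.** Let $(c,b]$ be a usable cell of mass $\ell$, let $0\le a\le c$, and put $s=\nu(a,c]$. From time $a$, one can reach time $b$ with gain at least

$$\frac{1-3\omega}{2(s/\ell+3\omega)}. \tag{15}$$

*Proof.* Suppose $a\ge c/2$. Apply part 2 of Lemma 2 on the intervals from Lemma 3, and part 1 elsewhere. By (8), the gain is at least $a/(b\omega)\ge1/(4\omega)$, which exceeds (15).

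Suppose instead that $a<c/2$, and apply part 2 once on $(a,b]$. We have $b\le2(b-a)$ and $b-c\le2\omega(b-a)$. Since $\omega\ell\ge1$,

$$2I(a,b)+b\le(b-a)(2s+4\omega\ell+2)\le2(b-a)(s+3\omega\ell).$$

On the cell, (7) gives $\theta(p)p/b\ge(1-2\omega)(1-\omega)\ge1-3\omega$. This proves (15). ∎

### D. Selecting cells by a random threshold

Put $\Theta=AT^{3/2}$ and fix $u\in(0,\Theta]$. Starting from the pair $(0,1)$, apply Lemma 4 in chronological order to every usable cell with $\ell_i>u$. Finish with part 3 of Lemma 2. Each term of the chain uses a different atom, so the resulting function has at most $T+1$ variables.

For a selected cell, write $s=s'+s''$, where $s'$ comes from skipped usable cells and $s''$ from unusable cells. Let $\varrho=\min(\ell/u,64)$ and $\varepsilon=192\omega$. The gain (15) is at least

$$\frac{(1-3\omega)\varrho}{2(s/u+\varepsilon)}.$$

We use the three inequalities

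$$s/u+\varepsilon\le(s'/u+\varepsilon)\Big(1+\frac{s''}{\varepsilon u}\Big),\qquad\log y\le\log2-1+\frac y2,$$

$$1-2\log2-\varepsilon/2+\log(1-3\omega)>-\frac25.$$

They show that the logarithm of the gain is at least

$$\log\varrho-\frac25-\frac{s'}{2u}-\log\Big(1+\frac{s''}{\varepsilon u}\Big).$$

For the mass $s$ remaining after the last selected cell, we similarly have

$$\log(1+s)\le\log\Theta+\frac{s'}u+\log\Big(1+\frac{s''}{\varepsilon u}\Big).$$

Define

$$\Psi(y)=\begin{cases}-y/2,&0<y\le1,\\ \log\min(y,64)-2/5,&y>1.\end{cases}$$

Combine these estimates, using the subadditivity of $\log(1+\cdot)$ and recalling that HB runs on $f/4$. We obtain

$$\log\big(16\,\Theta\,W(\beta,\eta)\big)\ge2\sum_{\text{usable}}\Psi(\ell_i/u)-2\sum_{\text{unusable}}\log\Big(1+\frac{\ell_i}{\varepsilon u}\Big). \tag{16}$$

This holds for every $u\in(0,\Theta]$. Average it with respect to the density $\frac23\Theta^{-2/3}u^{-1/3}$.

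For a usable cell,

$$\mathbb E\,\Psi(\ell_i/u)=\Big(\frac{\ell_i}\Theta\Big)^{2/3}\int_{\ell_i/\Theta}^\infty\Psi(y)\,\tfrac23y^{-5/3}\,dy.$$

The integral over all of $(0,\infty)$ equals

$$-1+\frac32\Big(1-\frac1{16}\Big)-\frac25=\frac1{160}>0.$$

The function $\Psi$ changes sign once, from negative to positive, so every tail integral is positive too. Usable cells therefore contribute a nonnegative amount on average.

For an unusable cell, $\ell_i<An_i^{3/2}$ gives

$$\mathbb E\log\Big(1+\frac{\ell_i}{\varepsilon u}\Big)\le\Big(\frac{\ell_i}{\varepsilon\Theta}\Big)^{2/3}\int_0^\infty\log(1+y)\,\tfrac23y^{-5/3}\,dy\le\frac{C'n_i}{T},$$

where $C'$ is absolute. These bounds sum to at most $C'$. Hence (16) yields

$$W(\beta,\eta)\ge\frac{e^{-2C'}}{16AT^{3/2}}.$$

Since $A=O(\log^{11/2}(T+1))$, this proves (5). ∎
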